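# Positivity Cannot Replace General Prior Information in Quantum Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalev, Kosut and Deutsch showed that a compressed sensing measurement for low-rank states identifies these states among all density matrices: positivity makes the rank assumption unnecessary. We ask how far this principle extends to other priors, and prove that it can fail exponentially for every measurement. Our bounds count the outcomes of a fixed measurement whose probabilities are known exactly. On $n$ qubits, with $d=2^n$, the uniform mixtures of $r$ stabilizer states admit a restricted isometry with $O(rn^2)$ observables. Yet for $r\le d/2$, identifying each of them among all states takes at least $(d/2)^{r/(r+1)}$ outcomes. If also $r\ge n$, it takes at least $rd/(6n)$, within a factor $O(n)$ of what suffices for all rank-$r$ states. For pure stabilizer states the optimal number lies between $d^{1/2}$ and $O(d^{0.829})$. In the other direction, $O(n^2\chi^2)$ outcomes identify every open-boundary matrix product state of bond dimension $\chi$ among all states. For the class of all open-boundary projected entangled pair states of bond dimension two on an $L\times L$ grid of qubits, the optimal number is $2^{\Theta(L)}$.

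## Introduction

Prior information reduces the amount of data needed to reconstruct a signal. In quantum tomography the best understood prior is low rank, for which compressed sensing lowers the number of measured quantities from $d^2$ to roughly $rd$ [1]. Kalev, Kosut and Deutsch [2] found that this saving does not require one to trust the prior. If a compressed sensing measurement is performed on a state of rank $r$, then no other density matrix, of any rank, fits the record. The record thus verifies the assumption under which the measurement was designed.

Many states of experimental interest have far more structure than low rank. Stabilizer states and tensor network states have descriptions of polynomial length, and polynomially many observables tell them apart from one another [3]. If positivity could take the place of these priors too, a measurement of polynomial size would identify any such state with no assumption at all.

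Earlier work does not rule this out. Uniqueness within a class and uniqueness among all states are known to be different notions [4–6], and they have been compared for particular measurements such as marginals and Pauli observables [7, 8]. For rank priors, however, their costs are close: $4r(d-r)-1$ observables suffice for the first [9], and fewer than $(4r+1)d$ for the second [5]. The lower bounds we know of that hold for arbitrary measurements come from the dimension or topology of the class [9], or from the dimension of a face of the state space [10]. For a finite class of states of polynomial rank they give only polynomial bounds. Oymak *et al.* [11] showed that convex relaxations can fail to exploit several structures at once, but their bounds concern particular types of sensing maps, such as Gaussian ones.

Here we prove a lower bound that holds for every measurement, however nonlocal or ill conditioned. To our knowledge it gives the first exponential separation between the optimal costs of the two kinds of uniqueness. It also shows that the $O(rd)$ scaling for rank-$r$ states can be nearly optimal even when only states with $O(rn^2)$-bit descriptions must be identified. We complement it with two constructions, for stabilizer states and for matrix product states.

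The proof combines facial reduction [12] with Forster's change of inner product [13]. The closest technical precedent we know is due to Reardon-Smith [14]. He used a scaling argument to show that a projective 2-design attains at least half of the maximal rank of any linear map into matrices. Lemma 4 below is an estimate of the same kind.

## Results

### Restricted and strict informational completeness

A measurement is a POVM $\{E_1,\dots,E_m\}$ on $\mathbb C^d$. The *record* of a state $\rho$ is the vector of probabilities $\mathcal A[\rho]_\mu=\mathrm{Tr}(E_\mu\rho)$. Any list of $m-1$ expectation values is equivalent to the record of an $m$-outcome POVM (see Methods), so this includes experiments with many settings.

Let $\mathcal P$ be a class of states. Following [2, 4], a measurement is $\mathcal P$ *restricted-IC* if distinct members of $\mathcal P$ have distinct records. It is $\mathcal P$ *strictly-IC* if no member of $\mathcal P$ shares its record with any other density matrix. We write $m_*(\mathcal P)$ for the least number of outcomes of a $\mathcal P$ strictly-IC measurement.

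Our main example is the class of uniform mixtures of $r$ stabilizer states on $n$ qubits, with repetitions allowed:
$$
\mathcal P_r=\Big\{\tfrac1r\textstyle\sum_{j=1}^r|\psi_j\rangle\langle\psi_j| \;:\; \psi_1,\dots,\psi_r \text{ stabilizer states}\Big\}.
$$
This class has $2^{O(rn^2)}$ elements. By the Johnson–Lindenstrauss lemma [15], for every $0<\delta<1$ there is a linear map $\mathcal B$, consisting of $O(rn^2/\delta^2)$ observables, such that
$$
(1-\delta)\|\rho-\rho'\|_F^2\le\|\mathcal B[\rho-\rho']\|_2^2\le(1+\delta)\|\rho-\rho'\|_F^2
\qquad(\rho,\rho'\in\mathcal P_r). \tag{1}
$$
This is the restricted isometry property for the prior $\mathcal P_r$. An extension of the theorem of [2] to this prior would make such a measurement strictly-IC.

### A lower bound for every measurement

Call a finitely supported distribution of unit vectors $\psi\in\mathbb C^d$ *$\kappa$-spread* if
$$
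\mathbb E\,|\psi\rangle\langle\psi|=\frac{\mathbb 1}{d},
\qquad
\mathbb E\,\big|d\langle\psi|B|\psi\rangle-\mathrm{Tr}B\big|^2\le\kappa\|B\|_F^2 \tag{2}
$$
for every complex $d\times d$ matrix $B$. Every finite projective 2-design is 1-spread, and so is the uniform distribution on stabilizer states (see Methods).

**Theorem 1.** *Fix any measurement with $m$ outcomes, and let $0<p<1$. Draw $\psi_1,\dots,\psi_r$ independently from a $\kappa$-spread distribution. With probability at least $1-p$, the state $\frac1r\sum_j|\psi_j\rangle\langle\psi_j|$ has the same record as a state of rank at least*
$$
d-\kappa m\big[(m/p)^{1/r}-1\big]. \tag{3}
$$
*In particular, a measurement that is strictly-IC for all such mixtures satisfies*
$$
\kappa\, m\,(m^{1/r}-1)\ge d-r. \tag{4}
$$

The proof is in Supplementary Information Section A. The following consequences are derived in Section B.

**Corollary 1.** *Let $d=2^n$. Then $m_*(\mathcal P_1)\ge\sqrt d$, and $m_*(\mathcal P_r)\ge(d/2)^{r/(r+1)}$ for $1\le r\le d/2$. For $n\le r\le d/2$,*
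$$
\frac{rd}{6n}\le m_*(\mathcal P_r)\le(4r+1)d. \tag{5}
$$

The upper bound in Eq. (5) is that of Chen *et al.* [5], and it holds for the class of all states of rank at most $r$. In this range, confining attention to $\mathcal P_r$ therefore saves at most a factor $O(\log d)$. For example, at $r=n$ a restricted isometry needs only $O(n^3)$ observables, whereas strict completeness needs at least $2^n/6$ outcomes.

The failure is typical. For any measurement of size polynomial in $n$, take $r=1$ and $p=d^{-1/2}$. All but an exponentially small fraction of stabilizer states then share their record with a state of rank $(1-o(1))d$. The two states have the same nuclear norm, the same least-squares residual and the same likelihood, so none of these cost functions separates them.

The ambiguity also has a guaranteed size, which does not depend on the conditioning of the measurement.

**Proposition 1.** *Fix a measurement with $m$ outcomes, and draw $\psi$ from a 1-spread distribution. With probability at least $1-8m^2/d$, some state $\sigma$ with the same record as $\psi$ satisfies $\langle\psi|\sigma|\psi\rangle\le1-1/(4m)$.*

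The results of [2] extend to process tomography through complete positivity. The obstruction extends as well.

**Corollary 2.** *Let $d=2^n$ and $32n\le r\le d^2/2$. Suppose that $m$ fixed real linear functionals identify every uniform mixture of $r$ Clifford gates among all $n$-qubit channels. Then $m\ge rd^2/(16n)$.*

### A power saving for pure stabilizer states

One might expect the nearly linear dependence on $d$ in Eq. (5) to persist down to $r=1$. It does not.

**Theorem 2.** *Let $\alpha=2/(4-\log_23)<0.829$. Then $m_*(\mathcal P_1)=O(n^3d^{\alpha})$.*

Thus stabilizer states are polynomially cheaper than general pure states, which need $\Theta(d)$ outcomes [5, 9]. The construction, given in Section C, multiplies the usual stabilizer checks by positive weights. This leaves their kernels unchanged but places them all in a linear space of small dimension.

### An area law for tensor networks

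Let $\mathcal M_{n,\chi}$ be the class of $n$-qubit states whose reduced state on the first $j$ qubits has rank at most $\chi$, for every $1\le j\le n$. It contains all open-boundary matrix product states of bond dimension $\chi$. Let $\mathcal G_{L,\chi}$ be the class of open-boundary projected entangled pair states (PEPS) of bond dimension $\chi$ on an $L\times L$ grid of qubits. We assume neither injectivity nor translation invariance.

**Theorem 3.**

*(a) For all $n$ and $\chi$, $\;m_*(\mathcal M_{n,\chi})\le(n+1)(2n\chi^2+1)$.*

*(b) For $L\ge2$ and $\chi=2^b$ with integer $1\le b\le L$,*
$$
\tfrac1{\sqrt2}\,\chi^{L/2}\le m_*(\mathcal G_{L,\chi})\le(L^2+1)(2L^2\chi^{2L+2}+1).
$$

The proof is in Section D. Part (a) borrows the idea of following the support of a state along the chain from the sequential scheme of Cramer *et al.* [16], but uses a single fixed measurement.

Part (b) says that $\log m_*(\mathcal G_{L,\chi})=\Theta(L\log\chi)$, the order of the largest entanglement that a straight cut can carry. In contrast, a dimension count gives restricted-IC measurements for $\mathcal G_{L,\chi}$ with $O(L^2\chi^4)$ outcomes [3]. The lower bound concerns the whole class. PEPS that are injective on blocks of bounded size are determined by local data through their parent Hamiltonians [17].

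## Discussion

The theorem of [2] concerns rank, and nothing here contradicts it. Our results show that it has no analogue for general priors, even if one is free to redesign the measurement. Positivity can replace the matrix product assumption at polynomial cost. It cannot replace the stabilizer or PEPS assumption at polynomial cost.

The bounds also apply to Hamiltonians. A nondegenerate ground state is identified among all states by its energy. Hence a real linear space of Hamiltonians that has every stabilizer state as a nondegenerate ground state must have dimension at least $2^{n/2}-1$. No assumption on locality or spectral gap is involved.

Several quantitative questions remain open. We have not determined the exponent for pure stabilizer states within $[1/2,\alpha]$, or whether the factor $n$ in Eq. (5) can be removed. We do not know whether the infidelity in Proposition 1 can be raised to a constant. Finally, Theorems 2 and 3 concern exact records, and we make no claim about the number of copies their measurements would need.

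## Methods

**Observables and POVMs.** Given nonzero Hermitian matrices $B_1,\dots,B_{m-1}$, set $E_\mu=(\mathbb 1+B_\mu/\|B_\mu\|)/(2m)$ for $\mu<m$, and $E_m=\mathbb 1-\sum_{\mu<m}E_\mu$. This is a POVM with the same real span as $\mathbb 1,B_1,\dots,B_{m-1}$. We write $\mathcal H$ for the real span of a POVM. Two states have the same record exactly when they agree on every $H\in\mathcal H$.

**Spread distributions.** A 2-design satisfies
$$
\mathbb E|\langle\psi|B|\psi\rangle|^2=\frac{|\mathrm{Tr}B|^2+\|B\|_F^2}{d(d+1)},
$$
which gives Eq. (2) with $\kappa=1$.

For qubits there is a convenient criterion. Suppose the distribution of $|\psi\rangle\langle\psi|$ is invariant under conjugation by Pauli operators, and write $\langle W\rangle=\langle\psi|W|\psi\rangle$. For distinct Pauli strings $W,W'$, conjugating by a string that anticommutes with $WW'$ shows that $\mathbb E\langle W\rangle\langle W'\rangle=0$. Expanding $B$ in Pauli strings, we see that the distribution is $\kappa$-spread provided that
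$$
\mathbb E\langle W\rangle^2\le\kappa/d\qquad\text{for all }W\ne\mathbb 1.
$$
We apply this to three Pauli-invariant distributions.

1. *Stabilizer states, $\kappa=1$.* Up to sign, a stabilizer group contains $d-1$ of the $d^2-1$ nonidentity strings. By Clifford symmetry, $\mathbb E\langle W\rangle^2=1/(d+1)$.

2. *Quadratic phase states, $\kappa=2$.* These are the states $d^{-1/2}\sum_x(-1)^{q(x)}|x\rangle$, with $q$ a uniformly random polynomial of degree at most two on $\mathbb F_2^n$. The stabilizer group consists, up to phases, of the strings $X^aZ^{\Gamma a}$, where $\Gamma$ is a uniformly random alternating matrix. For $a\neq0$, the vector $\Gamma a$ is uniform on a hyperplane. Hence $\mathbb E\langle W\rangle^2\le2/d$.

3. *Choi states of Clifford gates, $\kappa=4/3$.* Here the dimension is $d^2$, and the Choi state of $C$ has $\langle W\otimes W'\rangle=\mathrm{Tr}(W^{\mathsf T}C^\dagger W'C)/d$. This vanishes if exactly one of the two strings is the identity. If neither is, its square has mean $1/(d^2-1)\le\frac43d^{-2}$.

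## Supplementary Information

### Section A: Proof of Theorem 1

The plan is to find a small subspace $R$, depending only on the measurement and on $\kappa,r,p$, such that positivity typically excludes no direction in $R^\perp$. The first lemma states what is needed from $R$. It is a form of facial reduction [12].

**Lemma 1.** *Let $\rho$ be a state with support $S$, and let $R\subseteq\mathbb C^d$ be a subspace. Suppose that every $H\in\mathcal H$ with $HS\subseteq R$ has its whole range in $R$. Then some state with support $V=S+R^\perp$ has the same record as $\rho$.*

*Proof.* Work in the real space of Hermitian matrices on $V$. Let $\mathcal F$ be the affine subspace of those $M$ with $\mathcal A[M]=\mathcal A[\rho]$. Its elements have unit trace, because $\mathbb 1\in\mathcal H$. We must show that $\mathcal F$ meets the open cone of positive definite matrices on $V$.

If it does not, there is a nonzero Hermitian $G$ on $V$ with $\mathrm{Tr}(GM)\le\mathrm{Tr}(G\sigma)$ for all $M\in\mathcal F$ and all $\sigma>0$. A linear functional that is bounded above on an affine space is constant on it. Hence $G$ is the compression to $V$ of some $H\in\mathcal H$. Since the functional is bounded below on the cone, $G\ge0$. Letting $\sigma\to0$ gives $\mathrm{Tr}(G\rho)\le0$, so $GS=0$.

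It follows that $HS\subseteq V^\perp\subseteq R$. By hypothesis the range of $H$ lies in $R$, and as $H$ is Hermitian, $HR^\perp=0$. Thus $G$ vanishes on both $S$ and $R^\perp$, so $G=0$, a contradiction. ∎

For a complex linear space $\mathcal U$ of $d\times d$ matrices, let $\operatorname{ran}\mathcal U$ be the span of the ranges of its members. Call a space *$K$-expanding* if each of its subspaces $\mathcal U$ satisfies $\dim\operatorname{ran}\mathcal U\ge K\dim\mathcal U$. This is a Hall-type condition, of the kind used in operator scaling [18]. It passes to subspaces.

**Lemma 2.** *Let $\mathcal L$ be a complex space of $d\times d$ matrices with $\dim\mathcal L\le m$, and let $K>0$. There is a subspace $R$ with $\dim R\le Km$ such that $Q\mathcal L$ is $K$-expanding, where $Q$ is the orthogonal projector onto $R^\perp$.*

*Proof.* Let $\mathcal L_R$ be the space of members of $\mathcal L$ with range in $R$. Choose $R$ to maximize $K\dim\mathcal L_R-\dim R$, a quantity that takes finitely many values. It is zero at $R=0$, so the maximizer has $\dim R\le Km$.

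Let $\mathcal U\subseteq Q\mathcal L$ and put $R'=R\oplus\operatorname{ran}\mathcal U$. The map $A\mapsto QA$ on $\mathcal L$ has kernel $\mathcal L_R$, and the preimage of $\mathcal U$ lies in $\mathcal L_{R'}$. Therefore $\dim\mathcal L_{R'}\ge\dim\mathcal L_R+\dim\mathcal U$. Maximality of $R$ gives $\dim\operatorname{ran}\mathcal U\ge K\dim\mathcal U$. ∎

The next lemma removes all dependence on conditioning. It is the known subspace version of Forster's theorem [13], which also appears in the theory of Brascamp–Lieb inequalities [19]. We include a proof for completeness.

**Lemma 3.** *Let $\mathcal N$ be a random subspace of a complex space $\mathcal U$ of dimension $k\ge1$, taking finitely many values. Put $\beta=\mathbb E\dim\mathcal N/k$. Suppose that*
$$
\mathbb E\dim(\mathcal N\cap\mathcal U')<\beta\dim\mathcal U'
$$
*for every proper nonzero subspace $\mathcal U'$. Then $\mathcal U$ has an inner product in which the orthogonal projector $\Pi$ onto $\mathcal N$ satisfies $\mathbb E\,\Pi=\beta\mathbb 1$.*

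*Proof.* Identify $\mathcal U$ with $\mathbb C^k$, and let the columns of $J$ be an orthonormal basis of $\mathcal N$. For $X>0$ define
$$
F(X)=\mathbb E\log\det(J^\dagger XJ)-\beta\log\det X,
$$
with empty determinants equal to one. The function $F$ is invariant under rescaling $X$. We show that it attains its infimum.

Take a minimizing sequence, scaled so that its eigenvalues are $1=\lambda_1\le\dots\le\lambda_k$. Pass to a subsequence along which the ordered orthonormal eigenbases converge to a basis $e_1,\dots,e_k$. Set
$$
\mathcal U_i=\operatorname{span}(e_1,\dots,e_i),\qquad \nu_i=\dim(\mathcal N\cap\mathcal U_i),\qquad I=\{i:\nu_i>\nu_{i-1}\}.
$$
The space $\mathcal N$ has a basis with one vector in $\mathcal U_i\setminus\mathcal U_{i-1}$ for each $i\in I$. Hence, in the basis $(e_i)$, the minor of $J$ with rows $I$ is nonzero.

By the Cauchy–Binet formula, there is a constant $\gamma>0$ such that $\det(J^\dagger XJ)\ge\gamma\prod_{i\in I}\lambda_i$ for all late terms of the sequence and all values of $\mathcal N$. Summation by parts gives
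$$
F(X)\ge\log\gamma+\sum_{i=1}^{k-1}(\beta i-\mathbb E\nu_i)\log\frac{\lambda_{i+1}}{\lambda_i}.
$$
Each coefficient $\beta i-\mathbb E\nu_i$ is positive. The eigenvalues therefore stay bounded, and a further subsequence converges to a minimizer $X>0$.

Differentiating $F$ along $X^{1/2}(\mathbb 1+tB)X^{1/2}$ at $t=0$, for all Hermitian $B$, yields
$$
\mathbb E\,X^{1/2}J(J^\dagger XJ)^{-1}J^\dagger X^{1/2}=\beta\mathbb 1 .
$$
The matrix being averaged is the orthogonal projector onto $X^{1/2}\mathcal N$. So the inner product $u^\dagger Xv$ has the required property. ∎

We now show that a random vector is annihilated by only a small part of an expanding space. Theorem 1 uses the case $\theta=0$, $\tilde\psi=\psi$. The general case is needed for Proposition 1.

**Lemma 4.** *Let $\mathcal T$ be $K$-expanding, and draw $\psi$ from a $\kappa$-spread distribution. Let $\tilde\psi$ be a function of $\psi$ with $\|\tilde\psi-\psi\|^2\le\theta K/d$, where $0\le\theta<1$. Then $\mathcal N=\{B\in\mathcal T:B\tilde\psi=0\}$ satisfies*
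$$
\mathbb E\dim\mathcal N\le\frac{\dim\mathcal T}{1+(1-\theta)^2K/\kappa}.
$$

*Proof.* Assume $\mathcal T\neq0$. Let $\beta$ be the maximum of $\mathbb E\dim(\mathcal N\cap\mathcal U)/\dim\mathcal U$ over nonzero subspaces $\mathcal U\subseteq\mathcal T$. It exists because the ratio takes finitely many values. Since $\mathbb E\dim\mathcal N\le\beta\dim\mathcal T$, it suffices to bound $\beta$, and we may assume $\beta>0$.

Choose a maximizer $\mathcal U$ of least dimension $k$. Lemma 3, applied to $\mathcal N\cap\mathcal U$, gives an inner product on $\mathcal U$ in which the projector $\Pi$ onto $\mathcal N\cap\mathcal U$ satisfies
$$
\mathbb E\,\Pi=\beta\mathbb 1,\qquad\text{and hence}\qquad\mathbb E\|\Pi-\beta\mathbb 1\|_F^2=k\beta(1-\beta). \tag{6}
$$
The inner product on $\mathbb C^d$ is left unchanged.

Consider the evaluation map $\mathcal U\otimes\mathbb C^d\to\mathbb C^d$, $B\otimes v\mapsto Bv$. Let $P$ be the projector onto the orthogonal complement of its kernel. This projector is not random, and its rank is
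$$
q=\dim\operatorname{ran}\mathcal U\ge Kk.
$$
For $B\in\mathcal N\cap\mathcal U$ we have $P(B\otimes\tilde\psi)=0$, so $P(B\otimes\psi)=P(B\otimes(\psi-\tilde\psi))$. Summing squared norms over an orthonormal basis of $\mathcal N\cap\mathcal U$ gives
$$
\mathbb E\,\mathrm{Tr}\big[P(\Pi\otimes d|\psi\rangle\langle\psi|)\big]\le\theta K\,\mathbb E\,\mathrm{Tr}\,\Pi=\theta K\beta k\le\theta\beta q. \tag{7}
$$

In an orthonormal basis of $\mathcal U$, write $P=\sum_{a,b}|a\rangle\langle b|\otimes P_{ab}$. Define the random $k\times k$ matrix
$$
Y_{ab}=d\langle\psi|P_{ab}|\psi\rangle-\mathrm{Tr}P_{ab}.
$$
By Eq. (2), $\mathbb EY=0$ and $\mathbb E\|Y\|_F^2\le\kappa\|P\|_F^2=\kappa q$. The left side of Eq. (7) equals
$$
\mathbb E\,\mathrm{Tr}[P(\Pi\otimes\mathbb 1)]+\mathbb E\,\mathrm{Tr}(\Pi Y)=\beta q+\mathbb E\,\mathrm{Tr}[(\Pi-\beta\mathbb 1)Y].
$$
The Cauchy–Schwarz inequality and Eq. (6) now give
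$$
(1-\theta)\beta q\le\sqrt{k\beta(1-\beta)}\,\sqrt{\kappa q}.
$$
Squaring and using $q\ge Kk$, we obtain $(1-\theta)^2K\beta\le\kappa(1-\beta)$, which is the required bound on $\beta$. ∎

*Proof of Theorem 1.* Set $K=\kappa[(m/p)^{1/r}-1]$. Apply Lemma 2 to the complex span $\mathcal L$ of the POVM, obtaining $R$ and $Q$. Define
$$
\mathcal T_0=Q\mathcal L,\qquad\mathcal T_j=\{B\in\mathcal T_{j-1}:B\psi_j=0\}.
$$
Each $\mathcal T_{j-1}$ is $K$-expanding and independent of $\psi_j$. Applying Lemma 4 conditionally at each step gives
$$
\mathbb E\dim\mathcal T_r\le m(1+K/\kappa)^{-r}=p.
$$
Thus $\mathcal T_r=0$ with probability at least $1-p$.

On this event, suppose $H\in\mathcal H$ satisfies $H\psi_j\in R$ for all $j$. Then $QH\in\mathcal T_r$, so $QH=0$ and the range of $H$ lies in $R$. Lemma 1 supplies a state with the same record as the mixture and with rank at least $\dim R^\perp\ge d-Km$. This is Eq. (3).

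If the measurement is strictly-IC, that state is the mixture itself, whose rank is at most $r$. Letting $p\to1$ gives Eq. (4). ∎

### Section B: Proofs of the corollaries and of Proposition 1

*Proof of Corollary 1.* Apply Eq. (4) with $\kappa=1$ and $m=m_*(\mathcal P_r)\le d^2$. For $r=1$ it gives $m^2\ge d-1+m\ge d$. For $r\le d/2$ it gives $m^{1+1/r}\ge d/2$. If also $r\ge n$, convexity gives
$$
m^{1/r}\le4^{n/r}\le1+3n/r,
$$
so $3nm/r\ge d/2$.

For the upper bound we use [5, Theorem 2]. It states that for $d>2$ and $r<d/2$, there are $(4r+1)d-(4r^2+2r+1)$ observables that determine every state of rank at most $r$ among all states. For $r=d/2$, the trivial bound $d^2$ suffices. ∎

*Proof of Corollary 2.* Each functional is the expectation of an observable in the Choi state, which lives in dimension $d^2$. Add the $d^2-1$ nonidentity Pauli observables on the reference system, and form the corresponding POVM with $M=m+d^2$ outcomes. Any state with the same record as a Choi state has a maximally mixed reference marginal, so it is itself the Choi state of a channel. The POVM is therefore strictly-IC for uniform mixtures of $r$ Clifford Choi states.

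If $M>d^4$, the conclusion is immediate. Otherwise $M^{1/r}\le2^{4n/r}\le1+4n/r$, and Eq. (4) with $\kappa=4/3$ gives $M\ge3rd^2/(32n)$. Subtracting $d^2\le rd^2/(32n)$ completes the proof. ∎

*Proof of Proposition 1.* We may assume $d>8m^2$. Let $\delta=1/(4m)$, and call $\psi$ *pinned* if every state $\sigma$ with its record has $\langle\psi|\sigma|\psi\rangle>1-\delta$.

We first show that a pinned $\psi$ is close to a uniquely determined pure state. Let $\mathcal H_0=\{H\in\mathcal H:\langle\psi|H|\psi\rangle=0\}$. A state has the record of $\psi$ exactly when it has zero expectation for every $H\in\mathcal H_0$. The set of states is compact and convex, so the minimax theorem gives
$$
\sup_{H\in\mathcal H_0}\lambda_{\min}\big(|\psi\rangle\langle\psi|+H\big)
=\min_\sigma\sup_{H\in\mathcal H_0}\mathrm{Tr}\big[\sigma(|\psi\rangle\langle\psi|+H)\big]>1-\delta.
$$
Hence some $H\in\mathcal H_0$ satisfies $H\ge(1-\delta)\mathbb 1-|\psi\rangle\langle\psi|$. Its lowest eigenvalue is at most zero, and its second lowest is at least $1-\delta$. Its ground state $\phi$ is therefore nondegenerate, and is determined among all states by its record. Moreover,
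$$
0\ge\langle\phi|H|\phi\rangle\ge1-\delta-|\langle\phi|\psi\rangle|^2 .
$$

Set $\tilde\psi=\langle\phi|\psi\rangle\phi$ for pinned $\psi$, and $\tilde\psi=\psi$ otherwise. Then $\tilde\psi\ne0$ and $\|\tilde\psi-\psi\|^2\le\delta$. Apply Lemma 2 with $K=d/(2m)$, and then Lemma 4 to $Q\mathcal L$ with $\theta=1/2$. We find that $\mathcal N\neq0$ with probability at most $4m/K=8m^2/d$.

If $\psi$ were pinned and $\mathcal N=0$, Lemma 1 would give a state of rank at least $d/2>1$ with the record of $\phi$. This is impossible, so $\psi$ is pinned with probability at most $8m^2/d$. ∎

### Section C: Proof of Theorem 2

Tensor powers of a singular $4\times4$ matrix are a known way to bound the sign rank of the Walsh–Hadamard matrix. We need a variant that also controls the rank of the entrywise absolute value. The matrix
$$
g=\begin{pmatrix}3&1&1&1\\1&-1&3&-1\\1&3&-1&-1\\1&-1&-1&3\end{pmatrix}
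$$
has signs $(-1)^{x\cdot y}$ for $x,y\in\mathbb F_2^2$. It annihilates $(-1,1,1,1)^{\mathsf T}$, so its rank is at most three.

Put $\ell=n-1$ and $a=\lfloor\alpha\ell/2\rfloor$. Let $h$ be the tensor product of $g^{\otimes a}$ with the $\pm1$ Walsh–Hadamard matrix on $\ell-2a$ bits. Then $h(y,x)$ is nonzero and has sign $(-1)^{x\cdot y}$. Writing $|h|$ for the entrywise absolute value, the definition of $\alpha$ gives
$$
\operatorname{rank}|h|\le4^a\le2^{\alpha\ell},\qquad
\operatorname{rank}h\le2^\ell(3/4)^a\le\tfrac43\,2^{\alpha\ell}.
$$

Let $\mathcal K$ be the real span, over all qubits $j$ and all $y\in\mathbb F_2^\ell$, of
$$
D_{j,y}=\mathbb 1_j\otimes\operatorname{diag}|h(y,\cdot)|,\qquad
X_j\otimes\operatorname{diag}h(y,\cdot),\qquad
Y_j\otimes\operatorname{diag}h(y,\cdot).
$$
The diagonal factors act on the qubits other than $j$. The rank bounds give $\dim\mathcal K\le4nd^\alpha$.

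Let $G=\pm X_j\otimes Z^y$ or $G=\pm Y_j\otimes Z^y$. The matrix $D_{j,y}$ is positive definite and commutes with $G$. Hence $D_{j,y}(\mathbb 1-G)$ is positive semidefinite, and its kernel is the $+1$ eigenspace of $G$. By the sign pattern of $h$, it lies in $\mathcal K$.

Call a stabilizer state *transversal* if its group contains no element $\pm Z^y$ with $y\ne0$. The map sending a group element to its $X$-part is then a bijection onto $\mathbb F_2^n$. So the group has generators $G_1,\dots,G_n$ of the above form, one for each $j$. The sum of the corresponding operators $D_{j,y}(\mathbb 1-G_j)$ lies in $\mathcal K$ and has the given state as its unique ground state.

It remains to treat the other stabilizer states. There are $\prod_{k=1}^n(2^k+1)$ stabilizer groups up to signs. The transversal ones correspond to symmetric binary matrices, of which there are $2^{n(n+1)/2}$. A uniformly random Clifford gate therefore makes a given stabilizer state transversal with probability
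$$
\prod_{k=1}^n(1+2^{-k})^{-1}>1/e.
$$
There are $2^{O(n^2)}$ stabilizer states. By a union bound, some list of $O(n^2)$ Clifford gates $C_i$ makes each of them transversal at least once. The spaces $C_i^\dagger\mathcal KC_i$, together with $\mathbb 1$, span a strictly-IC measurement with $O(n^3d^\alpha)$ outcomes. ∎

### Section D: Proof of Theorem 3

We use a standard dimension count (compare [3]).

**Lemma 5.** *Let $\Delta$ be a polynomial map from $\mathbb R^q$ to the Hermitian $s\times s$ matrices. There are Hermitian $B_1,\dots,B_{q+1}$ such that $\Delta(t)=0$ whenever $\mathrm{Tr}[B_i\Delta(t)]=0$ for all $i$.*

*Proof.* The tuples $(t,B_1,\dots,B_{q+1})$ with $\Delta(t)\ne0$ and all traces zero form a smooth manifold, possibly empty, of dimension
$$
q+(q+1)(s^2-1)=(q+1)s^2-1.
$$
Its projection to the $(q+1)s^2$-dimensional space of tuples $(B_i)$ has measure zero. Any tuple outside the projection works. ∎

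*Proof of part (a).* Let $F_0=(1,0,\dots,0)$ be a $1\times\chi$ matrix. Given complex $2\chi\times\chi$ matrices $G_1,G_2,\dots$, define $F_j=(F_{j-1}\otimes\mathbb 1_2)G_j$. Let $\mathcal D_j$ be the set of all matrices
$$
(F_{j-1}\otimes\mathbb 1_2)\,M\,(F_{j-1}\otimes\mathbb 1_2)^\dagger,
$$
where $G_1,\dots,G_{j-1}$ are arbitrary and $M$ is Hermitian of size $2\chi$. This set is a polynomial image of $\mathbb R^{4j\chi^2}$. By Lemma 5, some $4j\chi^2+1$ observables on the first $j$ qubits have no common zero on $\mathcal D_j\setminus\{0\}$. Measure these observables for every $j$. The number of outcomes is at most
$$
1+\sum_{j=1}^n(4j\chi^2+1)=(n+1)(2n\chi^2+1).
$$

Let $\rho\in\mathcal M_{n,\chi}$, and let $\sigma$ be any state with the same record. Write $\rho_j$ and $\sigma_j$ for their reduced states on the first $j$ qubits. Let $V_j$ be the support of $\rho_j$, with $V_0=\mathbb C$. Since $V_j\subseteq V_{j-1}\otimes\mathbb C^2$ and $\dim V_j\le\chi$, we can choose the $G_j$ so that $V_j$ is the range of $F_j$ for every $j$.

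Suppose that $\sigma_{j-1}=\rho_{j-1}$, which holds trivially for $j=1$. Because $\sigma_j$ is positive semidefinite, it is supported on $V_{j-1}\otimes\mathbb C^2$. Hence $\sigma_j-\rho_j\in\mathcal D_j$, and equality of the records forces $\sigma_j=\rho_j$. By induction, $\sigma=\rho$. ∎

*Proof of part (b).* Order the sites row by row. Each initial segment is joined to its complement by at most $L+1$ bonds. So $\mathcal G_{L,\chi}\subseteq\mathcal M_{L^2,\chi^{L+1}}$, and part (a) gives the upper bound.

For the lower bound, we show that $\mathcal G_{L,\chi}$ contains every quadratic phase state on the $bL$ qubits of the first $b$ columns, with all other qubits in the state $|0\rangle$. Write $x=(x_1,\dots,x_L)$ with $x_i\in\mathbb F_2^b$. Any polynomial of degree at most two can be written as $q(x)=\sum_{i,j}q_{ij}(x_i,x_j)$.

Label the bonds by $\mathbb F_2^b$. The tensor at site $(i,j)$ is zero unless the following conditions hold:

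- Its horizontal bonds carry a common label $u$, and its vertical bonds carry a common label $v$.
- If $i=j$, then $u=v$.
- Its physical index is the $j$th bit of $u$ when $j\le b$, and is $0$ otherwise.

When they hold, the tensor has the value $(-1)^{q_{ij}(u,v)}$. In every nonzero term of the contraction, row $i$ and column $i$ carry the same label $x_i$. The network therefore evaluates to $\sum_x(-1)^{q(x)}|x\rangle|0\cdots0\rangle$.

These states lie in a fixed subspace of dimension $\chi^L$. Compressing a $\mathcal G_{L,\chi}$ strictly-IC POVM with $m$ outcomes to this subspace gives a POVM that is strictly-IC for the quadratic phase states. Equation (4), with $r=1$ and $\kappa=2$, gives $2m(m-1)\ge\chi^L-1$. Hence $2m^2\ge\chi^L$. ∎
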